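# A Short Proof of Convergence for Direct Inference on Admissible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct Inference on Admissible Sets (Diona), due to Sabug and Kerrigan, encloses the value, gradient and Hessian of an unknown function at a query point in a polyhedron built from nearby samples. Their main theorem states that this set collapses onto the true triple as noiseless samples become dense. We prove that theorem, with unchanged hypotheses, from one equality of suprema and one chain of inequalities. The equality shows that the best poisedness available from the samples in any small ball is the best available from arbitrary point sets. It replaces the construction, contradiction and recursion in the original argument. The chain then compares an admissible triple directly with the true one. The proof needs no auxiliary lemma.

## 1. Introduction

Set membership methods answer a regression query with a set of values compatible with the data and with a regularity assumption [1]. Diona [2] applies this principle jointly to the value, gradient and Hessian. It imposes Taylor constraints on a neighbour set whose radius is minimal subject to a prescribed level of conditioning, called poisedness. Theorem 1 of [2] establishes that the resulting admissible set converges to the truth.

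The only earlier proof known to us is the one in [2], which goes through three lemmas. The first shows that the true triple is admissible. The second bounds the diameter of the admissible set through a pseudoinverse. The third shows that the neighbour radius tends to zero: it approximates a reference configuration by nearest samples, contradicts the supposition that the radius never shrinks, and repeats this recursively.

The underlying tools are classical. Error bounds from a Taylor remainder and a rescaled point set appear in Ciarlet and Raviart [3] and, for poised regression sets, in Conn, Scheinberg and Vicente [4]. Scaling a reference configuration and moving it onto the data goes back at least to Duchon [5]; see [6, Appendix B] for a recent use. Norming sets [7, Chapter 3] also give stable local polynomial fits, but they do not directly meet a prescribed singular value threshold, as is required here.

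This paper shows that convergence can be proved without constructing any neighbour set. Our contributions are as follows:

- We read off the existence of small poised sets from the definition of the optimal poisedness constant. Continuity and dilation invariance are used in [2] as well; here they serve only to evaluate a supremum.
- We reduce the error estimate, which is that of [2, 4] in substance, to a single line applied to the error itself. Convergence then no longer depends on the true triple being admissible.

We also give a full proof of containment, and record rates in the fill distance. Neither is used in the proof of the theorem.

### Notation

The query point is $x'\in\mathbb R^D$, the sampled locations are $x^{(1)},x^{(2)},\dots$, and $a_i\doteq x'-x^{(i)}$. A *triple* is a vector
$$\theta=\mathrm{col}(v,g,\mathrm{vech}\,H)\in\mathbb R^m,\qquad m\doteq 1+D+D_h,\qquad D_h\doteq\tfrac12D(D+1),$$
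where $v\in\mathbb R$, $g\in\mathbb R^D$, and $\mathrm{vech}\,H$ lists the lower triangular entries of a symmetric matrix $H$. The true triple of a function $u$ is
$$\theta'\doteq\mathrm{col}\big(u(x'),\nabla u(x'),\mathrm{vech}\,\nabla^2u(x')\big).$$

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\underline\sigma$ for the least singular value. On matrices, $\|\cdot\|_\infty$ is the induced norm, that is, the largest absolute row sum. It bounds the spectral radius, so $\|A\|\le\|A\|_\infty$ for symmetric $A$. Remark 1 covers the entrywise reading of this symbol.

## 2. Theoretical Framework

This section restates the noiseless setting of [2].

### 2.1. Preliminaries

Let $\mathcal R\subset\mathbb R^D$ be compact and convex, let $x'$ be an interior point of $\mathcal R$, and let $u:\mathcal R\to\mathbb R$.

**Assumption 1** (Lipschitz Hessian). For a known $L_H>0$ and all $x,y\in\mathcal R$,
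$$\|\nabla^2u(x)-\nabla^2u(y)\|_\infty\le L_H\|x-y\|.$$

**Assumption 2** (Exact samples). Each $x^{(i)}$ lies in $\mathcal R$, and the measurement there is $u(x^{(i)})$.

This is the case $\bar\epsilon=0$ of [2]. We may therefore identify the data set after $n$ samplings with $X^{\langle n\rangle}\doteq\{x^{(1)},\dots,x^{(n)}\}$.

### 2.2. Taylor-based admissible set

Define $\lambda(a)\in\mathbb R^{D_h}$ by $\lambda(a)^\top\mathrm{vech}\,H=\frac12a^\top Ha$, and put $\phi(a)\doteq\mathrm{col}(1,-a,\lambda(a))$. Then
$$\phi(a)^\top\theta=v-a^\top g+\tfrac12a^\top Ha.$$
A triple $\theta$ is *admissible* for a neighbour set $\mathcal N\subset X^{\langle n\rangle}$ if each $x^{(i)}\in\mathcal N$ can be assigned a triple $\theta_i=\mathrm{col}(v_i,g_i,\mathrm{vech}\,H_i)$ such that

$$|v-\phi(-a_i)^\top\theta_i|\le\tfrac{L_H}6\|a_i\|^3,\tag{1a}$$
$$|v_i-\phi(a_i)^\top\theta|\le\tfrac{L_H}6\|a_i\|^3,\tag{1b}$$
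$$\|g-g_i-\tfrac12(H+H_i)a_i\|_\infty\le\tfrac{L_H}4\|a_i\|^2,\tag{1c}$$
$$\|\mathrm{vech}(H-H_i)\|_\infty\le L_H\|a_i\|,\tag{1d}$$
$$v_i=u(x^{(i)}).\tag{1e}$$

These are constraints (7a)–(7e) of [2]. The constant in (1b) comes from Taylor's formula. With $G_i(t)\doteq\nabla^2u(x'-ta_i)$, Assumption 1 and $\int_0^1t(1-t)\,dt=\frac16$ give
$$|u(x^{(i)})-\phi(a_i)^\top\theta'|=\left|\int_0^1(1-t)\,a_i^\top\big(G_i(t)-G_i(0)\big)a_i\,dt\right|\le\frac{L_H}6\|a_i\|^3.\tag{2}$$

### 2.3. Neighbour samples

Throughout, $\mathcal M$ denotes a finite set of at least $m$ points of $\mathbb R^D$. Its radius is $r(\mathcal M)\doteq\max_{x\in\mathcal M}\|x'-x\|>0$. The matrix $\Phi(\mathcal M)$ has one row $\phi\big((x'-x)/r(\mathcal M)\big)^\top$ for each $x\in\mathcal M$.

**Definition 1** (Poisedness). Let
$$\mu(\mathcal M)\doteq\frac{\underline\sigma(\Phi(\mathcal M))}{\sqrt{|\mathcal M|}},\qquad\bar\mu_D\doteq\sup_{\mathcal M\subset\mathbb R^D}\mu(\mathcal M).$$
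The set $\mathcal M$ is *$\mu_0$-poised* if $\mu(\mathcal M)\ge\mu_0$.

**Assumption 3** (Neighbour rule). A threshold $0<\mu_0<\bar\mu_D$ is fixed. For large $n$, the neighbour set $\mathcal N^{\langle n\rangle}$ is a $\mu_0$-poised subset of $X^{\langle n\rangle}$ of least radius, with ties broken arbitrarily.

We write $\mathcal T'^{\langle n\rangle}$ for the set of triples admissible for $\mathcal N^{\langle n\rangle}$.

## 3. Theoretical properties

The Appendix contains the proofs of the three results below. The first is Lemma 1 of [2]. We include it only to show that the theorem concerns non-empty sets.

**Lemma 1** (Containment). *Under Assumptions 1–2, $\theta'$ is admissible for every neighbour set.*

**Definition 2** (Dense sampling). Sampling is *dense* if the fill distance
$$\delta_n\doteq\max_{x\in\mathcal R}\ \min_{y\in X^{\langle n\rangle}}\|x-y\|$$
tends to zero.

**Theorem 1** (Convergence to the true triple; [2, Theorem 1]). *If Assumptions 1–3 hold and sampling is dense, then*
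$$\sup_{\theta\in\mathcal T'^{\langle n\rangle}}\|\theta-\theta'\|\xrightarrow[n\to\infty]{}0.\tag{3}$$

Every threshold $\mu_0\in(0,\bar\mu_D)$ is covered, with no bound on the number of neighbours and no separation condition on the samples. Extra neighbours can only shrink the admissible set, so (3) persists if they are added.

**Remark 1** (Matrix norm). If $\|\cdot\|_\infty$ in Assumption 1 is read as the largest absolute entry, then (2) holds with $DL_H$ in place of $L_H$. Our proof of (3) goes through with $L_H/3$ replaced by $(1+D)L_H/6$, taking $\sup\emptyset=0$.

Containment can fail under that reading. Take $u(x)=\frac16(\sum_kx_k)^3$, $L_H=\sqrt D$ and $x'=0$, so that $\theta'=0$. At a neighbour $(t,\dots,t)$ with $t>0$, constraints (1b) and (1e) would require $D^3t^3\le D^2t^3$, which is false for $D\ge2$.

Duchon's scaling device [5] turns the theorem into a quantitative statement.

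**Proposition 1** (Rates). *Under Assumptions 1–3, let $C\doteq L_H/(3\mu_0)$. There is a constant $K$, depending only on $D$ and $\mu_0$, with the following property. If the closed ball of radius $K\delta_n$ about $x'$ lies in $\mathcal R$, then every $\theta\in\mathcal T'^{\langle n\rangle}$ satisfies*
$$|v-u(x')|\le C(K\delta_n)^3,\qquad\|g-\nabla u(x')\|\le C(K\delta_n)^2,\qquad\|\mathrm{vech}(H-\nabla^2u(x'))\|\le CK\delta_n.$$

These bounds involve one data set at a time, so they also apply when old samples are discarded.

## 4. Comparison with the earlier proof

Table 1 shows what takes the place of each lemma of [2]. Both proofs start from Taylor's inequality (2).

| Task | Proof in [2] | Present proof |
|---|---|---|
| Bring in the true triple | Lemma 1, which needs all five constraints to hold for the true triples | Not needed; (2) suffices |
| Bound the error by the radius | Lemma 2: two admissible triples, full column rank, a pseudoinverse, and three block bounds that are later recombined | The chain (5) |
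| Shrink the radius | Lemma 3: a reference set, nearest-sample sequences, a matrix limit, a reduction by $3/4$, contradiction and recursion | The equality (4) |

*Table 1: Steps in the two proofs of Theorem 1.*

The main saving is in the last row. The earlier proof tracks the radius from one data set to a later one. We consider all samples at once and use the fact that a continuous function has the same supremum over a dense subset. The index $n$ enters only because a finite set of samples is eventually collected.

## 5. Conclusions and outlook

Convergence of Diona rests on two facts. Dense samples come arbitrarily close to optimal poisedness in every small ball about the query point, and a quadratic that is small on a poised set has small rescaled coefficients. Like the original theorem, the result assumes a known $L_H$ and the minimum-radius neighbour rule. Guarantees for the estimated constants and greedy selection used in the implementation of [2] would need further arguments.

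## Appendix

### Proof of Lemma 1

Assign to each neighbour its true triple. Then (1e) is immediate, and (1d) follows from Assumption 1. Constraint (1b) is (2), and (1a) is (2) with the two points exchanged. The vector in (1c) equals
$$\int_0^{1/2}\big(G_i(t)-G_i(0)\big)a_i\,dt+\int_{1/2}^1\big(G_i(t)-G_i(1)\big)a_i\,dt,$$
and each integral has $\infty$-norm at most $L_H\|a_i\|^2/8$. ∎

### Proof of Theorem 1

Let $\eta\in(0,1]$ be small enough that the open ball $\mathcal B$ of radius $\eta$ about $x'$ lies in $\mathcal R$, and let $X\doteq\bigcup_nX^{\langle n\rangle}$. Then
$$\sup_{\mathcal M\subset X\cap\mathcal B}\mu(\mathcal M)=\sup_{\mathcal M\subset\mathcal B}\mu(\mathcal M)=\bar\mu_D.\tag{4}$$
The first equality holds because $X\cap\mathcal B$ is dense in $\mathcal B$ and, for each $N$, the function $\mu$ is continuous on the open set of $N$-tuples of distinct points. The second holds because a dilation about $x'$ moves any $\mathcal M$ into $\mathcal B$ without changing $\Phi(\mathcal M)$.

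Since $\mu_0<\bar\mu_D$, some finite subset of $X\cap\mathcal B$ is $\mu_0$-poised. It lies in $X^{\langle n\rangle}$ for all large $n$, so the minimal set $\mathcal N=\mathcal N^{\langle n\rangle}$ then has radius $r<\eta$.

For such $n$, take $\theta\in\mathcal T'^{\langle n\rangle}$, and put $\Delta\doteq\theta-\theta'$ and $S\doteq\mathrm{diag}(1,rI_D,r^2I_{D_h})$. The entries of $\Phi(\mathcal N)S\Delta$ are the numbers $\phi(a_i)^\top\Delta$, so
$$\mu_0r^2\|\Delta\|\le\mu_0\|S\Delta\|\le\frac{\|\Phi(\mathcal N)S\Delta\|}{\sqrt{|\mathcal N|}}\le\max_{x^{(i)}\in\mathcal N}|\phi(a_i)^\top\Delta|\le\frac{L_H}3r^3.\tag{5}$$
The first inequality uses $r\le1$, the second is poisedness, and the third bounds a root mean square by a maximum. The last holds because $\phi(a_i)^\top\theta$ and $\phi(a_i)^\top\theta'$ both lie within $L_Hr^3/6$ of $u(x^{(i)})$, by (1b), (1e) and (2).

Thus the supremum in (3) is at most $L_H\eta/(3\mu_0)$ for all large $n$, and $\eta$ is arbitrarily small. ∎

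### Proof of Proposition 1

Translate so that $x'=0$, and fix $\mathcal M$ with $\mu(\mathcal M)>\mu_0$. By continuity there is $\tau>0$ such that its points stay distinct and $\mu_0$-poised when each moves by at most $\tau$. Set $K\doteq1+r(\mathcal M)/\tau$.

The dilated set $(\delta_n/\tau)\mathcal M$ has radius $(K-1)\delta_n$, so it lies in $\mathcal R$. By dilation invariance it tolerates moves of size $\delta_n$. Moving each of its points to a nearest sample therefore gives a $\mu_0$-poised subset of $X^{\langle n\rangle}$ of radius at most $K\delta_n$. Hence $r\doteq r(\mathcal N^{\langle n\rangle})\le K\delta_n$.

The last three inequalities in (5) hold for any $r>0$ and give $\|S\Delta\|\le Cr^3$. The three blocks of $S\Delta$ yield the three bounds. ∎
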